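# Event Triggering Can Reduce the Sparsest Stabilizing Gain from Nearly Dense to a Single Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control (ETC) saves transmissions, and sparse control (SC) saves feedback links. A recent data-driven co-design framework treats these savings as competing. This paper asks whether event triggering can instead make a sparser controller sufficient, and shows that it can, by nearly the largest possible amount. For every dimension $n_x\ge5$ and every relative sensor threshold in $(0,1)$, we construct an open set of single-input plants on which every gain $K$ with $A+BK$ Schur has at least $n_x-3$ nonzero entries. Under the standard triggering rule with a small enough actuator threshold, one gain with a single nonzero entry makes all these plants globally exponentially stable. The plants can be chosen to make the transmission rates arbitrarily small, except along trajectories that decay at least as fast as $(2/3)^k$. The gap persists for sets of plants consistent with rich data at small noise levels. We also consider any stabilizable single-input process, sampled with a small period $h$ and equipped with a suitably designed two-state actuator and sensor cross-talk. A one-link gain that reads no process coordinate then gives convergence from almost every initial state, at transmission rate $O(h)$. For exponentially unstable processes and such gains, this rate is optimal up to a logarithmic factor.

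## I. Introduction

A networked control system (NCS) pays for each transmission over its sensor-to-controller (S2C) and controller-to-actuator (C2A) channels, and for each link inside its controller. ETC lowers the first cost by transmitting only when an error exceeds a threshold [2], [3]. SC lowers the second by setting entries of the gain to zero [4], [5].

Yang, Lyu, Shi and Shi [1] combined the two in a data-driven setting. Their first problem asks for the sparsest gain that stabilizes every plant consistent with noisy data, given a relative threshold on each channel. They observed that larger thresholds can require denser gains, and interpreted this as an inherent trade-off.

Such a trade-off is automatic when transmission errors are treated as arbitrary signals within their threshold bounds. Zero error is then admissible, so $A+BK$ must be Schur, and raising a threshold can only exclude more gains. The actual errors, however, are determined by the state. This suggests a question that we have not found in the literature: *can event triggering reduce the number of links needed for stabilization, and by how much?*

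Several related effects are known. Time-varying feedback can remove decentralized fixed modes [6], and delay can stabilize an oscillator [7]. Gleizer and Mazo [8] analyzed exact event-triggered dynamics and found examples that beat periodic sampling in average inter-sample time. That event times carry information useful for control was established in [9]–[12], where encoders and decoders are built to exploit it. Here the detector is the ordinary relative threshold, and the controller is one static link followed by a zero-order hold. The main contributions are as follows.

1. We construct open sets of single-input plants for which the exact optimum of the sparsity problem of [1] is $1$, while every method based only on the error bounds needs at least $n_x-3$ links. The S2C threshold is any prescribed number in $(0,1)$, and the C2A threshold is small. A single-input gain has $n_x$ entries, so the gap is maximal up to an additive constant.
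2. For every stabilizable single-input process and all thresholds $\sigma_x\in(0,1)$, $\sigma_u\in[0,1)$, we design a two-state actuator and an arbitrarily small cross-talk. Under fast sampling, a one-link gain that ignores the process then gives convergence from every initial state outside a hyperplane.
3. We show that the resulting rate $O(h)$ is within a logarithmic factor of the best possible for gains that ignore an exponentially unstable process.

Section II describes the loop and formulates the problems. Section III presents the main results, Section IV compares them with existing designs, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|K\|_0$ counts nonzero entries. The $i$-th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector. We write $x^+$ for $x(k+1)$ and $(a,b,c)$ for a stacked column. A matrix is Schur if its eigenvalues lie in the open unit disk. The binary entropy is $H(r)=-r\log_2r-(1-r)\log_2(1-r)$.

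## II. Preliminaries

### A. Event-Triggered Control in NCSs

We use the loop of [1] with one input and no process noise:
$$x(k+1)=Ax(k)+B\hat u(k),\qquad u(k)=K\hat x(k),\qquad x(k)\in\mathbb R^{n_x}.\tag{1}$$
Both channels transmit at $k=0$. For $k\ge1$, the S2C and C2A channels transmit, respectively, when
$$\|x(k)-\hat x(k-1)\|>\sigma_x\|x(k)\|,\qquad |u(k)-\hat u(k-1)|>\sigma_u|u(k)|.\tag{2}$$
A transmission sets $\hat x(k)=x(k)$ or $\hat u(k)=u(k)$. Otherwise the previous value is held. Hence, at all times,
$$\|x-\hat x\|\le\sigma_x\|x\|,\qquad |u-\hat u|\le\sigma_u|u|.\tag{3}$$

The rates $r_x$ and $r_u$ of a trajectory are the upper limits, as $k\to\infty$, of the fraction of instants in $[0,k)$ at which each channel transmits. Since $u$ is constant between S2C transmissions, the C2A channel transmits only when the S2C channel does. Thus $r_u\le r_x$.

### B. Data Collection

In [1], an unknown plant $(A_*,B_*)$ produces measurements $x_m(k),u_m(k)$. The state and input measurement noises are bounded by $\epsilon_x$ and $\epsilon_u$. Process noise bounded by $\epsilon_d$ enters through a known matrix $E$. Put $R_k=x_m(k+1)-Ax_m(k)-Bu_m(k)$. The uncertainty set $\Sigma$ of [1] contains the true plant and consists of the pairs $(A,B)$ with
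$$R_kR_k^\top\preceq4\left(\epsilon_d^2EE^\top+\epsilon_x^2I+\epsilon_x^2AA^\top+\epsilon_u^2BB^\top\right),\qquad 0\le k<T.\tag{4}$$

### C. Problem Formulation

**Definition 1.** Given the thresholds and a set $\mathcal P$ of plants, define the least $\|K\|_0$ under each of the following requirements, imposed on all $(A,B)\in\mathcal P$:

- $s_{\rm lin}(\mathcal P)$: the matrix $A+BK$ is Schur.
- $s_{\rm sec}(\mathcal P)$: every solution of (1) satisfying the sector bounds (3) tends to zero.
- $s_{\rm et}(\mathcal P)$: every solution of the actual loop (1), (2) tends to zero.

The exact optimum of [1, Problem 1] is $s_{\rm et}(\Sigma)$. The gains certified by [1, Theorem 1] have at least $s_{\rm sec}(\Sigma)$ nonzero entries. The number $s_{\rm sec}$ is nondecreasing in both thresholds and is at least $s_{\rm lin}$.

**Problem 1.** Determine how far $s_{\rm et}$ can lie below $s_{\rm lin}$ on an open set of plants, and whether this can occur with low transmission rates.

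**Problem 2.** Determine whether the gain can ignore unstable modes altogether, and what transmission rate this requires.

## III. Main Results

We first describe a family of plants. We then solve Problem 1, give the constructive answer to Problem 2, and finish with lower bounds.

### A. Plant Construction

Let $(A_c,b)$ be a stabilizable continuous-time process of order $n$, with $b\ne0$. Its zero-order-hold discretization is $A_h=e^{hA_c}$, $b_h=\int_0^he^{tA_c}b\,dt$. We drive it through an actuator with scalar states $y$ and $\xi$:
$$\begin{aligned}z^+&=A_hz+\gamma Lb_hy,\\ y^+&=-\rho y+(\rho+f)\hat u,\\ \xi^+&=-\tfrac12\xi+\Lambda\hat u,\end{aligned}\qquad\qquad x=(z+\ell y,\ y,\ \xi).\tag{5}$$
Here $1<\rho\le2$, $f=\rho^{-L}$, and $\gamma,\Lambda,L>0$. The vector $\ell\in\mathbb R^n$ is a cross-talk from the actuator to the sensors. In the coordinates $x$, this is a plant (1) with $n_x=n+2$. The gain is always
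$$K_\circ=e_{n+1}^\top,\qquad\text{that is,}\qquad u=\hat y.$$
The matrix $A+BK_\circ$ retains every eigenvalue of $A_h$.

The mechanism is as follows. Between transmissions, $y$ oscillates with slowly growing amplitude until it trips the S2C detector. The threshold is proportional to $\|x\|$, so the detector trips on a swing with $y\,\ell^\top z<0$, unless $\ell^\top z$ is small. The state $\xi$ then forces a short burst of transmissions, which quenches $y$. The alternating swings cancel except for about half of the last one. The process therefore receives an impulse whose sign is opposite to $\ell^\top z$. Periodic growth and quenching is the principle of Armstrong's superregenerative receiver [13].

### B. Stability Analysis and the Sparsity Gap

A weak coupling from $z$ to the actuator ensures that the oscillation starts whenever it is needed. This gives the solution of Problem 1.

**Theorem 1.** Let $n_x\ge5$, $\sigma_x\in(0,1)$ and $r>0$. There exist a nonempty open set $\mathcal O$ of controllable single-input plants of order $n_x$, a number $\bar\sigma_u>0$, and a gain $K_\circ$ with $\|K_\circ\|_0=1$, such that the following hold for all $(A,B)\in\mathcal O$ and $\sigma_u\in[0,\bar\sigma_u]$.

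1. The loop (1), (2) with gain $K_\circ$ is globally exponentially stable.
2. Each of its trajectories satisfies $r_u\le r_x\le r$ or $\|x(k)\|=O((2/3)^k)$. The first alternative holds on a nonempty open cone of initial states.
3. Every $K$ for which $A+BK$ is Schur has $\|K\|_0\ge n_x-3$.

*Proof:* See Appendix B.

In particular, this loop loses asymptotic stability if both channels transmit at every step. Since $\mathcal O$ is open, the gap carries over to the data-driven problem.

**Corollary 1.** In the setting of Theorem 1, let $(A_*,B_*)\in\mathcal O$. Fix an experiment whose noise-free vectors $(x(k),u(k))$, $0\le k<T$, span $\mathbb R^{n_x+1}$. For all sufficiently small noise bounds and all admissible noise sequences,
$$s_{\rm et}(\Sigma)=1,\qquad s_{\rm sec}(\Sigma)\ge s_{\rm lin}(\Sigma)\ge n_x-3.$$

*Proof:* See Appendix C.

### C. Stabilization Without Reading the Process

Without the weak coupling, the process is unobservable from $K_\circ x$. One hyperplane of initial states must then be excluded, but the process and the C2A threshold become arbitrary.

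**Theorem 2.** Let $(A_c,b)$ be stabilizable with $b\neq0$, and let $\sigma_x\in(0,1)$, $\sigma_u\in[0,1)$ and $\varepsilon\in(0,1]$. There exist $\ell$ with $\|\ell\|=\varepsilon$ and positive constants $\Lambda,\gamma,\rho,\tau_0,C_0$ with the following property. For all sufficiently small $h$, the loop (2), (5) with $L=\tau_0/h$ and gain $K_\circ$ satisfies:

1. Every trajectory with $y(0)\ne0$ tends to zero exponentially.
2. For almost every initial state, $r_x=r_u\le C_0h$.

*Proof:* See Appendix D.

**Remark 1.** The cross-talk can be moved from the plant into the S2C detector. One then measures $(z,y,\xi)$ and uses the weighted norm $(\|z+\ell y\|^2+y^2+\xi^2)^{1/2}$. Its weight matrix is within $2\varepsilon$ of the identity.

### D. The Trade-Off That Remains

The next result shows that state-dependent timing is essential in Theorem 2, and it limits how low the rate can be. Part 2 applies the standard volume-counting argument [14] to event times, as in [10].

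**Proposition 1.** Let $\mathcal U\subseteq\ker K$ be a nonzero $A$-invariant subspace on which all eigenvalues of $A$ have modulus greater than one.

1. If the transmission times in (1) are fixed in advance, then almost no trajectory is bounded.
2. Under (2), suppose that the trajectories from a set of positive measure are bounded and have $r_u\le r<1/2$. Then
$$H(r)\ge\log_2\left|\det A|_{\mathcal U}\right|.$$

*Proof:* See Appendix E.

Suppose that $A_c$ has an eigenvalue with positive real part and that $K$ vanishes on the first $n$ coordinates of (5). Take $\mathcal U$ to be the unstable subspace of the process. The right-hand side above is then a positive constant times $h$. Since $H(r)\le r\log_2(e/r)$, we obtain $r\ge ch/\log(1/h)$ for some $c>0$ and all small $h$. The rate in Theorem 2 is thus optimal for such gains up to a logarithmic factor.

**Remark 2.** These are existence results. The plants depend on the thresholds, the set $\mathcal O$ is small, and the constants are very conservative. In Theorem 2 the actuator gain $\gamma L$ grows like $1/h$, and the transient bound is not uniform as $y(0)\to0$. Part 3 of Theorem 1 concerns transmission at every step. Arbitrary fixed schedules are excluded only in the setting of Proposition 1.

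## IV. Comparisons with Existing Literature

The comparison is analytical. In the last two rows below, $A_c=\mathrm{diag}(1,\dots,n)$, $b=\mathbf 1$, and convergence is required from almost every initial state. There each $e_i$ with $i\le n$ is an unstable eigenvector of $A$, so part 1 of Proposition 1 applies to any gain that omits one of these coordinates.

| Plants | Implementation or analysis | Links needed |
|---|---|---|
| Theorem 1 | Transmission at every step, as in [5] | at least $n_x-3$ |
| Theorem 1 | Any certificate based only on (3), as in [1] | at least $n_x-3$ |
| Theorem 1 | Actual loop (1), (2) | $1$ |
| Theorem 2 | Any schedule fixed in advance | at least $n_x-2$ |
| Theorem 2 | Actual loop (1), (2) | $1$ |

These results do not contradict the theorems of [1], which give sufficient conditions. They show that less conservative Lyapunov functions or multipliers for (3) cannot in general recover the optimal sparsity.

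They also bear on the cost model of [1], which charges computation through the nonzero entries of $K$. In our construction $\ell$ is proportional to a linear-quadratic regulator gain, and the detector implicitly evaluates $\ell^\top z$ when it computes a norm. The work of the missing links is thus done by a component that the model does not charge. With a full-state detector, the sparsity pattern of $K$ need not describe which states influence the input.

## V. Conclusion

This paper showed that event triggering can lower the number of links needed for stabilization from at least $n_x-3$ to one, on an open set of plants and on data-consistent sets with small noise. With a suitable actuator and fast sampling, the gain can ignore the process entirely for almost every initial state, at a rate that is optimal up to a logarithm for unstable processes. It remains open whether this logarithm can be removed, and whether Theorem 1 holds for every $\sigma_u<1$.

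## Appendix

### A. Auxiliary Lemmas

**Parameters.** Write $\sigma=\sigma_x$ and $\tau=hL$. By stabilizability, there is $P\succ0$ with $A_c^\top P+PA_c-Pbb^\top P+I=0$. Set
$$\kappa=\frac1{1-\sigma},\quad\delta=\frac{\sigma(1-\sigma_u)}{400\kappa},\quad\Lambda=\frac{2\kappa}\delta,\quad\eta=\frac1{100\Lambda},\quad\ell=\frac{\varepsilon Pb}{\|Pb\|}.$$
Lemma 1 supplies an integer $q\ge2$ that depends only on the thresholds. With it, set
$$\gamma=\frac{50(q+2)\|Pb\|}\sigma,\qquad\rho=1+\min\left\{1,\frac{10^{-4}\varepsilon\sigma^2}{\gamma\kappa\|Pb\|}\right\}.\tag{6}$$

To treat both theorems together, we remove the C2A detector and allow perturbations:
$$\begin{aligned}z^+&=A_hz+\gamma Lb_hy+\omega_z,&\|\omega_z\|&\le h\nu\|x\|,\\ y^+&=-\rho y+(\rho+f)\hat y+\omega_y,&|\omega_y|&\le\nu\|x\|,\\ \xi^+&=-\tfrac12\xi+\Lambda\hat y+\omega_\xi,&|\omega_\xi|&\le\nu\|x\|,\end{aligned}\tag{7}$$
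where $0\le\nu\le f^{2q}$.

Positive constants $c,C$ depend only on the thresholds. Constants $C'$ may also depend on the process and on $\varepsilon,\gamma,\rho$. The symbol $o(1)$ denotes a quantity that tends to zero as $L\to\infty$ and $\tau\to0$, uniformly over solutions of (7). All lemmas hold for $L\ge L_0$ and $\tau\le\tau_0$, with suitable $L_0$ and $\tau_0$.

**Basic facts.** Put $v=(\ell,1,0)$. Then
$$x=(z,0,\xi)+yv,\qquad\|v\|\le\sqrt2,\qquad|y|,|\xi|\le\|x\|,\qquad\|z\|\le2\|x\|,$$
and
$$\|z^+-z\|\le C'(h\|x\|+\tau|y|)=o(1)\|x\|.\tag{8}$$
If $N=\|\hat x\|$, the set $\mathcal B=\{x:\|x-\hat x\|\le\sigma\|x\|\}$ is a Euclidean ball with center $\hat x/(1-\sigma^2)$. It contains the ball of radius $\sigma N/2$ about $\hat x$, and its points satisfy $N/2\le\|x\|\le\kappa N$.

**Terminology.** An *event* is an S2C transmission instant. A state that is zero at an event stays zero, so we consider only nonzero states. An event is called

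- *quiet* if the next instant is not an event;
- *loud* if $|y|>\delta\|x\|$;
- *anchored* if $\|x\|\le24\kappa\|z\|$;
- *regular* if it is quiet and $f^q\|x\|\le|y|\le f^{1/2}\|x\|$.

The *burst* from an event runs to the first quiet event at or after it. Its length, counted in steps, may be zero or infinite. A *hold* runs from a quiet event to the next event, and may be infinite.

**Lemma 1 (bursts).**

(a) A loud event is not quiet, and $|y|\le\eta\|x\|$ at the next event.

(b) The inequality $|y|\le\eta\|x\|$ persists along a burst. At a quiet event it implies $\|x\|\le3\|z\|$.

(c) At an event that is not quiet, $W:=|\xi|+3\Lambda|y|\ge\sigma\|x\|/5$. If $0,\dots,m$ are all events, then
$$\|x(m)\|\le C(2/3)^m\|x(0)\|,\qquad\|z(m)-z(0)\|\le o(1)\|x(0)\|.$$

(d) There is $q\ge2$, depending only on the thresholds, such that the burst from any event with $\|x\|\le400\kappa^2\|z\|$ has length less than $q$. This burst changes $\|x\|$ by a factor in $[c,C]$. If its first event is anchored, so is its last. If its first event is loud, its last is regular.

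*Proof:* At an event, $y^+=fy+\omega_y$ and $\xi^+=-\xi/2+\Lambda y+\omega_\xi$.

(a) We have $\|x^+\|\ge|\xi^+|>(2\kappa-1)\|x\|\ge\kappa\|x\|$, so $x^+\notin\mathcal B$. Also $|y^+|\le(f+\nu)\|x\|\le\eta\|x^+\|$.

(b) If $|y|\le\eta\|x\|$, then $x$ and $x^+$ are within $0.02\|x\|$ of $(z,0,\xi)$ and $(z,0,-\xi/2)$, respectively. Hence $\|x^+\|\ge\|x\|/3$ and $|y^+|\le(f+\nu)\|x\|\le\eta\|x^+\|$. If the event is quiet, then
$$\tfrac32|\xi|-0.02\|x\|\le\|x^+-x\|\le\|x^+\|\le\|z\|+\tfrac12|\xi|+0.02\|x\|.$$
Thus $|\xi|\le\|z\|+0.04\|x\|$. It follows that $\|x\|\le2\|z\|+0.06\|x\|$, which proves the claim.

(c) At any event, $\|x^+-x\|\le2W+o(1)\|x\|\le C\|x\|$. If the event is not quiet, the left side exceeds $\sigma\|x\|/2$, so $W\ge\sigma\|x\|/5$. In that case
$$W^+\le\tfrac12W+4\Lambda\nu\|x\|\le\tfrac23W.$$
This gives the decay bound at times before $m$, and the last step costs a factor of at most $C$. Summing (8) gives the bound on $z$.

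(d) By (c), $\|x(k)\|\ge\|z(k)\|/2\ge\|x(0)\|/(1200\kappa^2)$ throughout the burst. Comparing this with the decay bound shows that the length $m$ is less than some $q$ depending only on the thresholds. The two bounds also give the claim on $\|x\|$.

If $m\ge1$, then $|y(m)-f^my(0)|\le C\nu\|x(0)\|$. Hence $|y(m)|\le Cf\|x(m)\|$, and the last event is anchored by (b). If the first event is loud, then $m\ge1$ by (a), and also $|y(m)|\ge cf^{q-1}\|x(m)\|$. Since $f=o(1)$, the last event is regular. $\square$

For the next lemma, let $0$ be a quiet event, let $N=\|x(0)\|$, and let $j\in[2,\infty]$ be the next event. Put $G=(\rho+f)/(1+\rho)\in[1/2,3/4]$ and $w=y-Gy(0)$. During the hold,
$$w^+=-\rho w+\omega_y,\qquad w(0)=(1-G)y(0),\tag{9}$$
$$\left|\xi(k)-\tfrac23\Lambda y(0)-(-\tfrac12)^k\big(\xi(0)-\tfrac23\Lambda y(0)\big)\right|\le C\nu N.\tag{10}$$
If $j<\infty$, then $x(j)$ is farther from the center of $\mathcal B$ than $x(j-1)$ is. Equivalently,
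$$\Big\langle x(j)-x(j-1),\ x(j)+x(j-1)-\frac{2x(0)}{1-\sigma^2}\Big\rangle>0.\tag{11}$$

**Lemma 2 (holds).** If $j<\infty$, then $|y(j)|\le3\kappa N$ and $\|x(j)\|\le8\kappa N$. For finite $k\le j$, with $\rho^{-\infty}=0$,
$$|y(k)|\le(C\rho^{k-j}+C'\nu)N,\qquad\|z(k)-z(0)\|\le C'(hk+\tau)N.\tag{12}$$
Moreover, there is $t_0>0$, independent of $L$ and $\tau$, with the following properties. Call the hold *short* if $hj\le t_0$, and *long* otherwise.

(a) If $|y(0)|\ge f^qN$, then $j\le(q+1)L$. Every hold with $j\le(q+1)L$ is short.

(b) A short hold ends at a loud event with $|y(j)|\ge\sigma N/20$. If the hold starts at an anchored event, the following burst has length less than $q$ and ends at a regular event.

(c) A finite long hold ends at an anchored event with $\|z(j)\|\ge N/3$.

*Proof:* By Lemma 1(a), $|y(0)|\le\delta N$. For $k\ge2$, put $a_k=\frac23(1-(-\frac12)^k)\in[\frac12,\frac34]$. By (10),
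$$\xi(k)=(1-a_k)\xi(0)+a_k\xi(1)+o(1)N.\tag{13}$$
Hence $|\xi(j)|\le(\kappa+o(1))N$. Since $x(j-1)\in\mathcal B$, equations (7) and (8) give $|y(j)|\le3\kappa N$ and $\|z(j)\|\le(2\kappa+o(1))N$. Therefore $\|x(j)\|\le8\kappa N$.

We have $|w|\le4\kappa N$ throughout the hold. Solving (9) backward gives
$$|w(k)|\le4\kappa N\rho^{k-j}+\frac{\kappa\nu N}{\rho-1}.$$
Since $|y(0)|\le4|w(0)|$, the first bound in (12) follows. The second follows by summing (8) and using $L\nu\le1$. Choose $t_0$ so that, for small $\tau$, every short hold satisfies
$$\|z(j)-z(0)\|\le\frac{\sigma N}{50\kappa}.\tag{14}$$

(a) Taking $k=0$ in (12) gives $\rho^j\le Cf^{-q}$, so $j\le qL+C'\le(q+1)L$. Also $(q+1)\tau\le t_0$ for small $\tau$.

(b) The convex set $\mathcal B$ contains $x(1)$ and the ball of radius $\sigma N/2$ about $x(0)$. It therefore contains the ball of radius $\sigma N/8$ about $(1-a_j)x(0)+a_jx(1)$. Since $x(j)\notin\mathcal B$, equations (13) and (14) give
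$$\frac{\sigma N}8<\frac{\sigma N}{50}+\sqrt2\,(|y(j)|+\delta N)+o(1)N.$$
Thus $|y(j)|\ge\sigma N/20>\delta\|x(j)\|$. If $0$ is anchored, (14) gives $\|z(j)\|\ge N/(50\kappa)$. Then $\|x(j)\|\le400\kappa^2\|z(j)\|$, and Lemma 1(d) applies.

(c) By (a), $j>L$ and $y(0)=o(1)N$. The point $(x(j-1)+\rho x(j-2))/(1+\rho)$ lies in $\mathcal B$, so its norm is at least $N/2$. By (8)–(10), it equals $(z(j),0,0)+o(1)N$. Hence $\|z(j)\|\ge N/3$ and $\|x(j)\|\le24\kappa\|z(j)\|$. $\square$

**Lemma 3 (regular cycles).** If $0$ is a regular event, then $r_x\le3q/L$ and $\|x(k)\|\le C'e^{-hk/C'}\|x(0)\|$ for all $k\ge0$.

*Proof:* By Lemma 1(b), $N\le3\|z(0)\|$. By Lemma 2, the hold ends at some $j\le(q+1)L$. The following burst ends at a regular event $k_1$ with $j<k_1<j+q$.

Solving (9) forward gives $\sigma N/40\le|w(j)|\le\rho^jf^{1/2}N$. Hence
$$L/3\le j<k_1\le(q+2)L.$$
There are at most $q$ events in $(0,k_1]$. The cycle repeats from $k_1$, so $r_x\le3q/L$. Throughout the cycle, $\|x\|\le CN$ and $z=z(0)+o(1)N$.

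*Size of the impulse.* Let $S=\sum_{0\le k<k_1}y(k)$. Summing (9) gives
$$(1+\rho)\sum_{k=0}^jw(k)=w(0)+\rho w(j)+\sum_{k=0}^{j-1}\omega_y(k).$$
Both $Lf^{1/2}$ and $L\nu$ are $o(1)$, and the terms of $S$ with $k>j$ total $o(1)N$. Therefore
$$S=\frac\rho{1+\rho}\,y(j)+o(1)N,\qquad\frac{\sigma N}{50}\le|S|\le3\kappa N,$$
and $S$ has the sign of $y(j)$.

*Sign of the impulse.* By (8)–(10), the first factor in (11) is $(1+\rho^{-1})y(j)v+o(1)N$. The inner product of $v$ with the second factor is
$$-\frac{2\sigma^2}{1-\sigma^2}\,\ell^\top z(0)+\|v\|^2(1-\rho^{-1})y(j)+o(1)N.$$
Hence $\operatorname{sgn}(S)\,\ell^\top z(0)\le7(\rho-1)N/\sigma^2$. Put $\phi=b^\top Pz(0)$ and $\beta=7\cdot10^{-4}/(\gamma\kappa)$. By (6), $\operatorname{sgn}(S)\phi\le\beta N$. So either $S\phi\le0$ or $|\phi|\le\beta N$. In both cases,
$$S\phi\le-\frac\sigma{50}N|\phi|+4\kappa\beta N^2.\tag{15}$$

*Decrease.* Summing the first line of (7) gives
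$$z(k_1)-z(0)=hk_1A_cz(0)+\gamma\tau Sb+o(1)\tau N.$$
For $V=z^\top Pz$, the Riccati equation yields
$$V(k_1)-V(0)=hk_1\big(\phi^2-\|z(0)\|^2\big)+2\gamma\tau S\phi+o(1)\tau N^2.$$
We have $\phi^2\le2\|Pb\|N|\phi|$ and $\tau/3\le hk_1\le(q+2)\tau$. By the choice of $\gamma$, the negative term in (15) absorbs $hk_1\phi^2$. Thus
$$V(k_1)-V(0)\le\tau\left(-\tfrac13+72\gamma\kappa\beta+o(1)\right)\|z(0)\|^2\le-\tfrac\tau5\|z(0)\|^2.$$
Iterating over cycles proves the exponential bound. $\square$

**Lemma 4 (start-up).** Every solution reaches an anchored quiet event after at most two bursts, separated by a hold of at most $(q+1)L$ steps, unless one of these bursts is infinite.

*Proof:* Consider the end of the burst from time $0$. If $|y|\le\eta\|x\|$ there, apply Lemma 1(b). Otherwise, by Lemma 2(a) and (b), the next hold has at most $(q+1)L$ steps and ends at a loud event. Now apply Lemma 1(a) and (b). $\square$

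### B. Proof of Theorem 1

Take $n=n_x-2$, $A_c=\mathrm{diag}(1,\dots,n)$ and $b=\mathbf 1$. Use the parameters of Appendix A computed with $\sigma_u=0$ and $\varepsilon=1$. The diagonal of the Riccati equation gives $(Pb)_i^2=2iP_{ii}+1$, so every $\ell_i$ is nonzero. Define
$$p_i=-\frac{\operatorname{sgn}(\ell_i)\,2^{-i}}{(i-1)!\,(n-i)!},\qquad d=\mu p^\top z.$$
The nominal plant is (5) with $\hat u$ replaced by $\hat u+d$.

Fix $L\ge\max\{L_0,3q/r\}$. We will take $\mu>0$ small and $0<h\le\mu^2$. In this proof, constants in $O(\cdot)$ may depend on $L$, but not on $\mu$, $h$ or the trajectory. Let $\mathcal O$ be an open ball of radius at most $h^2$ about the nominal plant, and let $\bar\sigma_u=h^2$.

By (3), $|\hat u-\hat y|\le2h^2\|x\|$. Every loop in question is therefore a solution of (7) with
$$\omega_z=O(h^2)\|x\|,\quad\omega_y=(\rho+f)d+O(h^2)\|x\|,\quad\omega_\xi=\Lambda d+O(h^2)\|x\|.\tag{16}$$
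We may take $\nu=O(\mu)$, so the lemmas apply for small $\mu$. The main task is to exclude an endless succession of long holds.

*Step 1: Holds have bounded duration.* Consider a hold from an anchored event $0$. By (12), the total forcing of $z$ over $k$ steps is $O(h+\mu hk)N$. For $k\le j$ and bounded $hk$, this gives
$$z(k)=e^{hkA_c}z(0)+O(\mu)\|z(0)\|.\tag{17}$$
We have $\|e^{tA_c}z\|\ge e^t\|z\|$, whereas $\|z(k)\|\le48\kappa^2\|z(0)\|$ for $k<j$. By Lemmas 1(d) and 2, the following burst has fewer than $q$ steps and ends at an anchored quiet event. The hold and this burst thus last at most $t_1/h$ steps together, where $t_1=\ln(100\kappa^2)$. The burst moves $z$ by $O(h)N$, so (17) remains valid through it.

*Step 2: A constraint on successive long holds.* Put $g=G/(1-G)=(\rho+f)/(1-f)$ and $\zeta=y-gd$. Since $d^+-d=O(h)\|x\|$, equation (16) gives, at every event,
$$\zeta^+=f\zeta+O(h)\|x\|.\tag{18}$$
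During a hold $[0,j]$, the variable $\tilde w=y-G(y(0)+d)$ satisfies
$$\tilde w^+=-\rho\tilde w+O(h)N,\qquad\tilde w(0)=(1-G)\zeta(0).\tag{19}$$
If the hold is long, then $\rho^{-j}=O(h)$, and solving (19) backward gives $\zeta(0)=O(h)N$.

Suppose that the next hold is also long. Then $\zeta=O(h)N$ at its start as well. The intervening burst has fewer than $q$ steps and $f$ is fixed, so (18) gives $\zeta(j)=O(h)N$. Thus $y(0)$ and $y(j)$ are $O(\mu)N$, and by (10) so is $\xi(j)$. Since $\|x(j)\|\ge N/6$ by Lemma 2(c), Lemma 1(c) shows that $j$ is quiet. The next hold therefore starts at $j$.

Suppose in addition that the preceding hold is long. The same argument applied to it gives $\xi(0)=O(\mu)N$. Using $g-G=Gg$, we find
$$\tilde w(j)=Gg\,(d(j)-d(0))+O(h)N.$$
The increments of $\xi$ during the hold obey $\Delta\xi^+=-\Delta\xi/2+O(h)N$, so the last increment is $O(h)N$. Together with (19), this gives
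$$x(j)-x(j-1)=(1+\rho^{-1})\,Gg\,\mu\,p^\top\big(z(j)-z(0)\big)\,v+O(h)N.$$
Moreover, $x=(z,0,0)+O(\mu)N$ at times $0$, $j-1$ and $j$. The triggering condition at $j$ therefore gives
$$\|z(j)-z(0)\|\ge\sigma\|z(j)\|-O(\mu)N.\tag{20}$$
Dividing (11) by $\mu$ and using $h\le\mu^2$ gives
$$p^\top\big(z(j)-z(0)\big)\cdot\ell^\top\Big(z(j)-\frac{z(0)}{1-\sigma^2}\Big)\ge-O(\mu)N^2.\tag{21}$$

*Step 3: A short hold occurs within bounded time.* Fix a small $\vartheta>0$. For $z_0\ne0$, the direction of $e^{tA_c}z_0$ converges to some $\pm e_i$. Hence it stays at distance less than $\vartheta$ from that vector on some interval $[t,t+t_1]$ with $t\ge1$. The same interval works for nearby $z_0$. By compactness of the unit sphere, there is $t_2$ such that the interval can always be chosen inside $[1,t_2]$.

Start from an anchored quiet event, and suppose that all holds beginning in the next $(t_2+t_1)/h$ steps are long. Each lasts more than $t_0/h$ steps, so their number is bounded independently of $\mu$ and $h$. Chaining (17) shows that it holds over this whole period, with a constant depending on $t_2$. By Step 1, some hold other than the first begins at a time $k$ with $hk$ in the chosen interval. Both neighboring holds are long, so (20) and (21) apply to it.

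Relabel this hold as $[0,j]$, and normalize the size and sign of $z(0)$. If $\mu$ is small enough in terms of $\vartheta$, then
$$z(0)=e_i+O(\vartheta),\qquad z(j)=\lambda e_i+O(\vartheta),\qquad1\le\lambda\le e^{nt_1},$$
with constants independent of $\vartheta$. Now (20) and (21) become
$$\lambda\ge\kappa-O(\vartheta),\qquad p_i\ell_i(\lambda-1)\Big(\lambda-\frac1{1-\sigma^2}\Big)\ge-O(\vartheta).$$
Since $p_i\ell_i<0$ and $\kappa>1/(1-\sigma^2)>1$, these are incompatible for small $\vartheta$. A short hold therefore begins within $(t_2+t_1)/h$ steps. It starts at an anchored event, so Lemma 2(b) yields a regular event.

*Step 4: Stability and rates.* By Lemma 4 and Step 3, before its first regular event a trajectory consists of at most two bursts and a uniformly bounded number of other steps. The bursts satisfy the exponential bound of Lemma 1(c). Each other step increases $\|x\|$ by at most a fixed factor, because $|\hat u|\le4\|x\|$. After a regular event, Lemma 3 applies. This proves part 1.

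A trajectory that reaches a regular event has $r_u\le r_x\le3q/L\le r$. Any other trajectory reaches zero or ends in an infinite burst, and is $O((2/3)^k)$. By Lemma 1(d) and Step 3, every initial state in the open cone $\|x\|<24\kappa\|z\|$ leads to a regular event. This proves part 2.

*Step 5: Schur gains are nearly dense.* Apply $\hat u=Kx$ to the nominal plant, and let $\chi$ be the closed-loop characteristic polynomial. Put $\lambda_i=\exp(ih)$ for $1\le i\le n$. The coefficient of $z_i$ in $\hat u+d$ is $K_i+\mu p_i$. In (5), only $z_i$ has a pole at $\lambda_i$. The determinant formula for a rank-one update therefore gives
$$\chi(\lambda_i)=-(K_i+\mu p_i)\,\gamma L\,\frac{\lambda_i-1}{i}\,(\rho+f)\big(\lambda_i+\tfrac12\big)\prod_{l\ne i}(\lambda_i-\lambda_l).$$
If $K_i=0$, the choice of $p_i$ yields
$$|\chi(\lambda_i)|=\tfrac32\mu\gamma L(\rho+f)\,h^n\,2^{-i}\,(1+O(h)).$$
For small $h$, these values decrease with $i$. But if all roots of $\chi$ lie in the closed unit disk, then $|\chi|$ is increasing on $(1,\infty)$. Hence at most one of $K_1,\dots,K_n$ vanishes, and $\|K\|_0\ge n-1=n_x-3$.

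The plant (5) has distinct eigenvalues, and each of its modes is driven by the input, so it is controllable. The nominal plant differs from it by state feedback and is also controllable. Suppose that plants converging to the nominal plant had Schur gains with at most $n-2$ nonzero entries. Schur polynomials have bounded coefficients, so Ackermann's formula shows that these gains are bounded. A limit gain would have at most $n-2$ nonzero entries and closed-loop spectral radius at most one, a contradiction. Shrinking $\mathcal O$ proves part 3 and makes all its plants controllable. $\square$

### C. Proof of Corollary 1

Let $\epsilon$ be the largest noise bound, and let $D$ have columns $(x_m(k),u_m(k))$. For small $\epsilon$, the matrix $DD^\top$ is uniformly positive definite. For $(A,B)\in\Sigma$, put $\Delta=[A-A_*\ \ B-B_*]$. Applying (4) to both $(A,B)$ and $(A_*,B_*)$ gives $\|\Delta D\|\le O(\epsilon)(1+\|\Delta\|)$. Hence $\|\Delta\|=O(\epsilon)$, and $\Sigma\subset\mathcal O$ for small $\epsilon$.

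Theorem 1 now gives $s_{\rm et}(\Sigma)\le1$ and $s_{\rm lin}(\Sigma)\ge n_x-3$. The zero gain fails because $A_*$ is not Schur. $\square$

### D. Proof of Theorem 2

Take $\tau=\tau_0$ and $h\le\tau_0/L_0$. Consider (7) with $\nu=0$ and $y(0)\ne0$. By (12), a hold that starts with $y\ne0$ is finite. Let $y_0\ne0$ and $y_1$ be the values of $y$ at two successive events, $j$ steps apart. There are three cases.

- If $j=1$, then $y_1=fy_0$.
- Across a short hold, $|y_0|\le\delta N$ and $|y_1|\ge\sigma N/20$.
- Across a long hold, (9) gives $y_1=(G+(1-G)(-\rho)^j)y_0$. Thus $|y_1|\ge\rho^j|y_0|/5$, with $j>(q+1)L$.

In each case $y_1\ne0$ and, for small $h$, $|y_1-y_0|>\sigma_u|y_1|$. By induction, the C2A detector transmits at every event. The actual loop therefore coincides with (7), and $r_u=r_x$.

By Lemma 4, the trajectory ends in an infinite burst or reaches an anchored quiet event. In the first case it converges exponentially by Lemma 1(c). In the second case, a long hold and its following burst lead to another anchored quiet event. Together they multiply $|y|/\|x\|$ by at least $c\rho^jf^{q-1}\ge cf^{-2}\ge2$. This ratio never exceeds one, so a short hold eventually occurs. Lemmas 2(b) and 3 then give exponential convergence and $r_x\le3qh/\tau_0$.

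It remains to show that infinite bursts arise only from a null set. For each event pattern that occurs, the state at an event $k$ is $\Phi x(0)$, with $\Phi$ depending only on the pattern up to $k$. In the coordinates $(y,z,\xi)$, the matrix $\Phi$ is block triangular. Its diagonal blocks are a nonzero scalar, $A_h^k$ and $(-1/2)^k$, so it is invertible.

An infinite burst from $k$ requires $\Phi x(0)$ to lie in the subspace
$$\{x:\ \|(A+BK_\circ)^ix\|=O((2/3)^i)\}.$$
This subspace is proper, since $A+BK_\circ$ acts as $A_h=I+O(h)$ on $\{y=\xi=0\}$. There are countably many finite patterns, so the exceptional set is null. $\square$

### E. Proof of Proposition 1

Under a fixed schedule, two initial states that differ by $a\in\mathcal U$ receive the same inputs, and their trajectories differ by $A^ka$. Each translate of $\mathcal U$ thus contains at most one initial state with a bounded trajectory. Fubini's theorem gives part 1.

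For part 2, fix $r'\in(r,1/2)$. There are $M$, $k_0$ and a set of initial states of positive measure with two properties: $\|x(k)\|\le M$ for all $k$, and at most $r'k$ C2A transmissions occur in $[0,k)$ for all $k\ge k_0$. By Fubini's theorem, this set meets some translate of $\mathcal U$ in a set $\mathcal S$ of positive $(\dim\mathcal U)$-dimensional measure.

Partition $\mathcal S$ by the C2A transmission times in $[0,k)$. There are at most $\sum_{i\le r'k}\binom ki\le2^{kH(r')}$ cells. At a C2A transmission, the transmitted value is $Kx$. By induction, trajectories in the same cell differ by elements of $\mathcal U$ and receive the same inputs.

On each cell, the map $x(0)\mapsto x(k)$ is therefore affine with linear part $A^k|_{\mathcal U}$, and its image lies in a ball of radius $M$. Consequently,
$$0<\operatorname{vol}(\mathcal S)\le(2M)^{\dim\mathcal U}\,2^{kH(r')}\left|\det A|_{\mathcal U}\right|^{-k}.$$
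Letting $k\to\infty$ and then $r'\downarrow r$ completes the proof. $\square$
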